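# The Cost of Merging in the Interacting Multiple Model-Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the merging control of the interacting multiple model-feedback particle filter (IMM-FPF) depends on the mode switching rates. The setting is the mean-field filter on a finite horizon, for smooth Lipschitz models with additive noise, a scalar observation and regular initial densities. The cost is the least expected distance over which the control must carry the particles. For bounded sensor functions, the cost is bounded over all rate matrices if and only if the sensor functions of the modes differ by constants. Otherwise it grows as the square root of the rates when an irreducible mode chain is sped up.

For a common, possibly unbounded, sensor function, an exact representation of the merging term is obtained. If the mode chain is stationary and independent of the initial state, it gives a bound that depends neither on the rates nor on the number of modes. With a Gaussian prior, the control energy is then also bounded in probability, for jump linear models and for a class of nonlinear ones.

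## I. INTRODUCTION

A target that can cruise, turn or brake, and a plant whose sensors can fail, are examples of stochastic hybrid systems. Such a system is a diffusion whose coefficients are selected by a hidden Markov chain, called the *mode*. Filters of the interacting multiple model (IMM) type [2] keep one state estimate per mode. Because the mode can switch, these estimates must be merged continually. Particle versions do this by resampling [3].

Yang, Blom and Mehta [1] proposed to merge by control. Their IMM-FPF runs one feedback particle filter (FPF) [4] per mode, and no particle is ever resampled. The particles of mode $m$ receive an extra drift $u^m$, which reproduces the effect of the switches on their distribution. The algorithm has since been extended to state-dependent switching [5].

The drift $u^m$ solves a boundary value problem (BVP) whose coefficients are proportional to the switching rates. Simulating the switches takes work proportional to their number. *Must the control that replaces them also grow with their number?*

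This question does not appear to have been studied. The closest earlier work is of two kinds:

(i) The FPF gain has been bounded by means of Poincaré inequalities for the posterior [6], [7]. These results concern a single mode.

(ii) Filters with a fast hidden component have been approximated by averaged filters [8], [9]. These results assume a prescribed separation of time scales. They control errors that vanish as the rates grow, whereas the control involves such errors multiplied by the rates.

We answer the question for the mean-field filter on a finite horizon, under the regularity assumptions A1–A2 of Sec. II. For bounded sensor functions, the merging distance is at most a constant times the square root of the expected number of switches. This order is attained under fast irreducible switching unless the sensor functions differ by constants. If they do, one bound holds for *every* rate matrix on the given modes, however many time scales it has. The drifts and the noise covariances may depend on the mode, and the noise may be degenerate.

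With a common sensor function, more is true. The merging term has an exact representation in which the rates appear explicitly only through an initial value. This value vanishes for a stationary mode chain independent of the initial state. The resulting bounds are independent of the number of modes as well.

Several ideas are borrowed. Integration by parts with respect to switching times is used in [10] to prove regularity of invariant densities, and our representation is in the same spirit. The bound over all rate matrices uses the path swap of Karlin and McGregor [11] and voter model duality [12]. Its last step is related to total variation bounds for regular branching programs [13] and for cut-balanced consensus [14].

Sec. II contains the model and the definition of the cost. The results are stated in Sec. III and illustrated in Sec. IV. The proofs are in the Appendix.

## II. PROBLEM FORMULATION AND EXACT FILTERING EQUATIONS

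### A. Problem statement, Assumptions and Notation

The mode $\theta_t$ is a Markov chain on $\{1,\dots,M\}$ with rate matrix $Q=(q_{lm})$ and initial probabilities $\mu_0^m>0$. The state $X_t\in\mathbb R^d$ and the observation $Z_t\in\mathbb R$ satisfy, for $t\le T$,
$$
dX_t=a^{\theta_t}(X_t)\,dt+\sigma^{\theta_t}dB_t,\qquad dZ_t=h^{\theta_t}(X_t)\,dt+dW_t,\quad Z_0=0. \tag{1}
$$
The standard Wiener processes $B$, $W$ and the pair $(X_0,\theta)$ are independent. Given the path $\theta$, the density of $X_0$ is $\rho_{\theta_0}(\cdot,0)$. The matrices $\sigma^m$ are constant and may be singular.

The following are assumed throughout, for some $L<\infty$:

**A1.** The functions $a^m,h^m$ are smooth, with bounded derivatives of each positive order. Their first and second derivatives, and $|a^m(0)|$, $|h^m(0)|$, $|\sigma^m|$, are bounded by $L$.

**A2.** The initial densities are positive and $C^1$, with $\rho_m(x,0)\le Le^{-|x|/L}$ and $|\nabla\log\rho_m(x,0)|\le L(1+|x|)$.

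The letter $C$ denotes a constant that depends only on $d,L,T$. We write $\mathcal Z_t=\sigma(Z_s:s\le t)$, $\rho(f)=\int f\rho\,dx$, $\Sigma^m=\sigma^m(\sigma^m)^T$ and $\mathcal L_mf=a^m\cdot\nabla f+\frac12\operatorname{tr}(\Sigma^m\nabla^2f)$.

### B. Exact Filtering Equations

Let $\mu_t^m=\mathsf P(\theta_t=m\mid\mathcal Z_t)$. Let $\rho_m(\cdot,t)$ be the density of $X_t$ given $\mathcal Z_t$ and $\theta_t=m$, and let $\mathsf E_m$ and $\mathrm{Cov}_m$ refer to this conditioning.

We use the reference measure method [15]. Set
$$
\ell_t=\exp\Big(\int_0^th^{\theta_s}(X_s)\,dZ_s-\tfrac12\int_0^th^{\theta_s}(X_s)^2ds\Big),\qquad d\tilde{\mathsf P}=\ell_T^{-1}d\mathsf P .
$$
Under $\tilde{\mathsf P}$, the law of $(X,\theta)$ is unchanged and $Z$ is an independent Wiener process. Define $p_m(f)=\tilde{\mathsf E}[f(X_t)1_{\theta_t=m}\ell_t\mid\mathcal Z_t]$ and $\bar p_m=p_m(1)$. Then $\rho_m=p_m/\bar p_m$, and for $\mathcal Z_t$-measurable $G\ge0$,
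$$
\mathsf E[\mu_t^mG]=\tilde{\mathsf E}[\bar p_mG]. \tag{2}
$$
The Zakai equation is
$$
dp_m=\Big(\mathcal L_m^\dagger p_m+\sum_lq_{lm}p_l\Big)dt+h^mp_m\,dZ_t. \tag{3}
$$
With $\hat h^m=\rho_m(h^m)$ and $\hat h=\sum_m\mu^m\hat h^m$, it gives (see [1, Thm. 1])
$$
\begin{aligned}
d\mu^m&=\sum_lq_{lm}\mu^l\,dt+\mu^m(\hat h^m-\hat h)(dZ_t-\hat h\,dt),\\
d\rho_m&=\Big(\mathcal L_m^\dagger\rho_m+\frac{s_m}{\mu^m}\Big)dt+(h^m-\hat h^m)\rho_m(dZ_t-\hat h^mdt),
\end{aligned} \tag{4}
$$
where $s_m:=\sum_lq_{lm}\mu^l(\rho_l-\rho_m)$ is the *merging term*.

Given $\theta$ and $B$, we have $X_t=\Phi_t(X_0)$ for a diffeomorphism $\Phi_t$. Since the noise is additive, its Jacobian $\Phi_t'$, the inverse of the Jacobian, and $\Phi_t''$ are bounded by $C$. Regarding $\ell_t$ as a function of $X_0$,
$$
p_m=\mathsf E_\theta[1_{\theta_t=m}\,p_t^\theta],\qquad 
p_t^\theta:=\mathsf E_B\Big[\frac{\rho_{\theta_0}(\cdot,0)\,\ell_t}{\det\Phi_t'}\circ\Phi_t^{-1}\Big]. \tag{5}
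$$
The subscripts indicate prior averages with $Z$ held fixed. In particular, $\rho_m>0$.

### C. The merging control

The IMM-FPF realizes $s_m$ by a drift $u^m\in L^1(\rho_m)$ that is a weak solution of
$$
-\nabla\cdot(\mu^m\rho_mu^m)=s_m. \tag{6}
$$
For $d=1$, this is the BVP of [1], and its solution is unique. For $d>1$, we minimize over the solutions. The *speed*, *energy* and *distance* of merging are
$$
J_1(t)=\inf_u\sum_m\mu_t^m\rho_m(|u^m|),\qquad J_2(t)=\inf_u\sum_m\mu_t^m\rho_m(|u^m|^2),\qquad D(Q)=\mathsf E\int_0^TJ_1(t)\,dt .
$$
The first two have the dual forms (see Appendix A)
$$
J_1=\sum_m\ \sup_{|\nabla f|\le1}s_m(f),\qquad J_2=\sum_m\frac1{\mu^m}\ \sup_{\rho_m(|\nabla f|^2)\le1}s_m(f)^2, \tag{7}
$$
where $f\in C_c^\infty$. The first supremum may equally be taken over all 1-Lipschitz $f$.

These quantities are evaluated at the exact densities, which are the laws of the particles in a consistent IMM-FPF [1, Thm. 2]. Solvability of the particle equations and finite-particle errors are not considered here.

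## III. THE COST OF MERGING

### A. Dependence on the switching rates

Let $N_T$ be the number of mode switches in $[0,T]$. The following theorem is proved in Appendices B–D.

**Theorem 1.** *Assume A1–A2 and $|h^m|\le L$ for all $m$.*

*(i) For every $Q$, we have $D(Q)\le C\sqrt{\mathsf EN_T}$.*

*(ii) Suppose every difference $h^l-h^m$ is constant. Then $D(Q)\le C\,2^M$ for every $Q$. If $Q$ has a positive invariant distribution $\pi$, then also $D(Q)\le C/\min_m\pi_m$.*

*(iii) Suppose some difference $h^l-h^m$ is not constant. Then, for every irreducible $Q$,*
$$
0<\liminf_{\lambda\to\infty}\frac{D(\lambda Q)}{\sqrt\lambda}\le\limsup_{\lambda\to\infty}\frac{D(\lambda Q)}{\sqrt\lambda}<\infty .
$$

*In particular, $\sup_QD(Q)<\infty$ if and only if the sensor functions differ by constants.*

**Remark 1.** The term $s_m$ can also be realized by resampling: a particle of mode $m$ is replaced by a draw from $\rho_l$ at rate $q_{lm}\mu^l/\mu^m$. With the weights $\mu^m$, the expected number of replacements is exactly $\mathsf EN_T$. Resampling work is thus linear in $\lambda$, whereas the merging distance is either bounded or of order $\sqrt\lambda$.

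### B. A representation for a common sensor

Suppose now that $h^m=h$ for all $m$, where $h$ may be unbounded. Define
$$
r=\frac{\sum_lq_{l\theta_0}\,\mu_0^l\,\rho_l(X_0,0)}{\mu_0^{\theta_0}\rho_{\theta_0}(X_0,0)},\qquad \chi^2=\mathsf E\,r^2 .
$$
If $\theta$ is stationary and independent of $X_0$, then $r=0$.

Consider the following linear equations. All coefficients are evaluated at $(X_t,\theta_t)$, and $A$ is the Jacobian of $a$:
$$
\begin{aligned}
d\xi_t&=(-A^T\xi_t+\nabla\operatorname{div}a)\,dt-\nabla h\,dW_t,&\xi_0&=-\nabla\log\rho_{\theta_0}(X_0,0),\\
dV_t&=AV_t\,dt-\Sigma\nabla h\,dW_t,&V_0&=a^{\theta_0}(X_0)+\tfrac12\Sigma^{\theta_0}\xi_0,\\
dR_t&=(\nabla h\cdot V_t-\mathcal Lh)\,dW_t,&R_0&=r.
\end{aligned} \tag{8}
$$
Set $Y_t=V_t-a^{\theta_t}(X_t)-\frac12\Sigma^{\theta_t}\xi_t$. The equations (8) have no jump terms, and the rates appear in them only through $r$.

Let $\kappa_t$ be the least constant such that $\mathrm{Var}_{\rho_m}f\le\kappa_t\,\rho_m(|\nabla f|^2)$ for all $m$ and all $f\in C_c^\infty$. The next theorem is proved in Appendix E.

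**Theorem 2.** *Assume A1–A2, $h^m=h$ and $\chi<\infty$. For $t\le T$ and $f\in C_b^\infty$, almost surely,*
$$
s_m(f)=\mu_t^m\Big(\mathsf E_m[\nabla f(X_t)\cdot Y_t]+\mathrm{Cov}_m\big(f(X_t),R_t\big)\Big). \tag{9}
$$
*Consequently,*
$$
\mathsf E\,J_1(t)\le C(1+\chi),\qquad \mathsf E\Big[\frac{J_2(t)}{1+\kappa_t}\Big]\le C(1+\chi^2), \tag{10}
$$
*where the second bound assumes $\kappa_t<\infty$ almost surely.*

**Remark 2.** When $\kappa_t<\infty$, formula (9) gives a solution of (6). It is the sum of $\mathsf E_m[Y_t\mid X_t=x]$ and the ordinary FPF gain for the artificial sensor function $\mathsf E_m[R_t\mid X_t=x]$.

**Remark 3.** The motivation for (9) is that a stationary mode path may be delayed without changing its law. A small delay displaces the state at each switch, in proportion to the jump of the drift. These displacements telescope, so their sum does not grow with the number of switches.

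The following corollary removes $\kappa_t$ from the bound for two classes of models. Its proof is in Appendix F.

**Corollary 1.** *In the setting of Theorem 2, let the initial densities be Gaussian. Suppose that either*

*(a) all $a^m$ and $h$ are affine, or*

*(b) $|h|\le L$ and $|a^m\cdot\nabla h|\le L$ for all $m$.*

*Let $Z^*=\sup_{s\le T}|Z_s|$. There is a finite increasing function $\Gamma$, depending only on $d,L,T$, such that*
$$
\mathsf E\big[J_2(t)/\Gamma(Z^*)\big]\le1+\chi^2,\qquad t\le T.
$$
*Thus $\int_0^TJ_2\,dt$ is almost surely finite. When $\chi=0$, it is bounded in probability, uniformly in $Q$ and $M$.*

## IV. EXAMPLES

### A. Constant-velocity maneuvers

Let $d=1$, $a^m=v_m$, $\sigma^m=\sigma$ and $h=0$. Let $\theta$ be stationary and independent of $X_0$. Then $R_t=0$ and $Y_t=v_{\theta_0}-v_{\theta_t}$, so
$$
v_m+u^m(x,t)=\mathsf E[v_{\theta_0}\mid X_t=x,\ \theta_t=m].
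$$
The total drift of a particle is the conditional mean of the velocity of the *initial* mode. Hence $|u^m|\le\max_l|v_l-v_m|$ everywhere, at all times and for all rates.

### B. Tracking with bearing measurements

The tracking filter in [1] has velocities $3,-2,1$ and a sensor function proportional to $\arctan(x/10)$. Give it a Gaussian prior independent of the mode, and replace its rate matrix $Q$ by $\lambda Q$.

(i) From the invariant mode distribution $(\frac14,\frac12,\frac14)$, the energy is bounded in probability as $\lambda\to\infty$, by Corollary 1(b).

(ii) From the uniform mode distribution used in [1], the distance is bounded, by Theorem 1(ii). This remains true if each mode adds its own bias to the bearing.

(iii) If the sensor is switched off in one of the modes, the distance is of order $\sqrt\lambda$, by Theorem 1(iii).

### C. Cyclic switching

The dependence on $M$ in Theorem 1(ii) cannot be removed. Take $M\ge3$, $d=1$ and $a=\sigma=h=0$. Let the mode advance cyclically at rate $\lambda$ from the uniform distribution. Let $\omega$ be the $M$th root of unity with the least positive argument, and set $\rho_m(\cdot,0)=N(\operatorname{Re}\omega^m,1)$.

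By (4), the mean of $\rho_m$ is $y_m=\operatorname{Re}(\omega^me^{\lambda zt})$, where $z=\bar\omega-1$. Taking $f=\pm x$ in (7) and using $|\cos|\ge\cos^2$,
$$
J_1(t)\ge\frac1M\sum_m|\dot y_m|\ge\tfrac12\lambda|z|e^{\lambda t\operatorname{Re}z}.
$$
Since $-2\operatorname{Re}z=|z|^2$, we get $\liminf_{\lambda\to\infty}D\ge1/|z|\ge M/7$. The bound $C/\min_m\pi_m$ therefore has the correct order for uniform $\pi$.

## V. CONCLUSION AND FUTURE WORK

Under A1–A2 and with bounded sensors, the sensor functions alone decide whether control-based merging becomes expensive under fast switching. The merging distance is bounded over all rates exactly when they differ by constants.

Two questions remain open:

(i) The worst-case constant in Theorem 1(ii) lies between the orders $M$ and $2^M$. Its true order is not determined here.

(ii) All constants depend on $T$. Bounds per unit time would presumably require filter stability.

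## APPENDIX

### A. Duality and moment estimates

**Derivation of (7).** The formula for $J_2$ is the Riesz representation theorem on the closure of the gradients in $L^2(\rho_m)$.

For $J_1$, note that $s_m$ is a multiple of the difference of two densities with finite first moments. Moving along straight lines between independent samples of these densities gives a flux in $L^1(dx)$ with divergence $-s_m$. All other such fluxes differ from it by divergence-free fields. The annihilator of those fields in $L^\infty$ consists of the gradients of Lipschitz functions. The Hahn–Banach theorem gives the formula, since $\rho_m>0$.

**Notation for Appendices B–D.** Assume $|h^m|\le L$. Write $\|\cdot\|_k$ for the norm of $L^k(\tilde{\mathsf P})$, and let $C_k$ depend also on $k$. With $\langle x\rangle=(1+|x|^2)^{1/2}$, let $\mathbb H$ be the completion of $C_c^\infty$ under
$$
|f|_{\mathbb H}^2=\int(f^2+|\nabla f|^2)\langle x\rangle^{-d-3}dx .
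$$
Denote the dual norm by $|\cdot|_*$. Bounded Lipschitz functions act boundedly on $\mathbb H$ and $\mathbb H^*$ by multiplication. The 1-Lipschitz functions vanishing at $0$ form a bounded subset of $\mathbb H$, so
$$
J_1\le C\sum_{l\ne m}q_{lm}\mu^l|\rho_l-\rho_m|_* . \tag{11}
$$
Set $|p|_+^2=\int(p^2+|\nabla p|^2)\langle x\rangle^{d+5}dx$. Since $p(\mathcal L_mf)=\int(a^mp-\frac12\Sigma^m\nabla p)\cdot\nabla f\,dx$,
$$
|p|_*+|\mathcal L_m^\dagger p|_*\le C|p|_+ . \tag{12}
$$

**Lemma 1.** *Let $k\ge2$, $t\le T$ and $w_m(t)=\mathsf P(\theta_t=m)$. For every fixed mode path, $\big\||p_t^\theta|_+\big\|_k\le C_k$. Moreover,*
$$
\big\||p_m|_+\big\|_k\le C_kw_m(t),\qquad\|1/\bar p_m\|_k\le C_k/w_m(t),\qquad\big\||\rho_m|_+\big\|_k\le C_k .
$$

*Proof.* Fix $\theta$ and $B$. The likelihood $\ell_t(y)$ has a version that is differentiable in the initial point $y$ [16], with
$$
\nabla\log\ell_t(y)=\int_0^t(\Phi_s')^T\nabla h^{\theta_s}\,(dZ_s-h^{\theta_s}ds).
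$$
The integrands here and in $\ell_t$ are bounded. Hence $\ell_t^{\pm1}$ and $\nabla\log\ell_t$ have all moments bounded, uniformly in $y,\theta,B$. Also $\langle\Phi_t(y)\rangle\le C\langle y\rangle\langle\Phi_t(0)\rangle$. A change of variables in (5), Minkowski's inequality and A2 give
$$
\big\||p_t^\theta|_+\big\|_k\le C_k\,\mathsf E_B\big[\langle\Phi_t(0)\rangle^{(d+5)/2}\big]\Big(\int\rho_{\theta_0}(y,0)^2\langle y\rangle^{d+7}dy\Big)^{1/2}\le C_k .
$$
Averaging over $\theta$ gives the bound on $p_m$. Jensen's inequality gives $w_m/\bar p_m\le\tilde{\mathsf E}[\ell_t^{-1}\mid\mathcal Z_t,\theta_t=m]$, and hence the bound on $1/\bar p_m$. The last bound follows by Hölder's inequality. ∎

By Lemma 1 and (12), equation (3) holds as an Itô equation in $\mathbb H^*$.

### B. Proof of Theorem 1(i)

For $f\in C_c^\infty$, put $y_m=\rho_m(f)$ and $k_m=\rho_m((h^m-\hat h^m)f)$. Apply Itô's formula to $\sum_m\mu^my_m^2$, using (4) and the fact that $Z_t-\int_0^t\hat h\,ds$ is a Wiener process under $\mathsf P$. The terms containing $\hat h^m-\hat h$ cancel from the drift, which equals
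$$
-\sum_{l\ne m}q_{lm}\mu^l(y_l-y_m)^2+\sum_m\mu^m\big(2y_m\rho_m(\mathcal L_mf)+k_m^2\big).
$$
Integrate, take expectations, and sum over an orthonormal basis of $\mathbb H$ contained in $C_c^\infty$. Parseval's identity, (12), (2) and Lemma 1 give
$$
\mathsf E\int_0^T\sum_{l\ne m}q_{lm}\mu^l|\rho_l-\rho_m|_*^2\,dt\le C\sup_{t\le T}\sum_m\tilde{\mathsf E}\big[\bar p_m|\rho_m|_+^2\big]\le C .
$$
Since $\mathsf E\int_0^T\sum_{l\ne m}q_{lm}\mu^l\,dt=\mathsf EN_T$, the claim follows from (11) and the Cauchy–Schwarz inequality. ∎

### C. Proof of Theorem 1(ii)

Write $h^m=h+b_m$ with $h=h^1$, and set $b=\operatorname{diag}(b_m)$. Assume first that $Q$ has a positive invariant distribution $\pi$. It need not equal $\mu_0$.

**Step 1: Separating the mode dynamics.** Define
$$
\begin{aligned}
\beta_{s,t}(\theta)&=\exp\Big(\int_s^tb_{\theta_v}dZ_v-\tfrac12\int_s^tb_{\theta_v}^2dv\Big),\\
U_{s,t}(j,l)&=\mathsf E_\theta[1_{\theta_t=l}\,\beta_{s,t}(\theta)\mid\theta_s=j],\\
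\Lambda_{s,t}(x)&=\exp\big(h(x)(Z_t-Z_s)-\tfrac12h(x)^2(t-s)\big).
\end{aligned}
$$
The matrix $U_{0,t}$ solves $dU=U(Q\,dt+b\,dZ)$, and $U_{s,t}=U_{0,s}^{-1}U_{0,t}$. Thus $\Pi_t=\Lambda_{0,t}U_{0,t}$ solves $d\Pi=\Pi\big((Q+hb)dt+(h+b)dZ\big)$.

Let $p=(p_1,\dots,p_M)$ be a row vector. Itô's formula and (3) give $d(p\,\Pi^{-1})=F\,\Pi^{-1}dt$, where $F_j=\mathcal L_j^\dagger p_j-b_jhp_j$. Therefore
$$
p_l(t)=\sum_jU_{0,t}(j,l)\Lambda_{0,t}p_j(0)+\int_0^t\sum_jU_{s,t}(j,l)\Lambda_{s,t}F_j(s)\,ds. \tag{13}
$$
Multiplication by $\Lambda_{s,t}$ has norm at most $Ce^{C|Z_t-Z_s|}$. By Lemma 1,
$$
\big\||\Lambda_{0,t}p_j(0)|_*\big\|_k\le C_kw_j(0),\qquad\big\||\Lambda_{s,t}F_j(s)|_*\big\|_k\le C_kw_j(s). \tag{14}
$$

Let $\nu_t=\pi U_{0,t}$. As in Lemma 1, $\|\nu_t^m\|_k\le C_k\pi_m$ and $\|1/\nu_t^m\|_k\le C_k/\pi_m$. For $l\ne m$, set $e_{lm}=p_l-(\nu_t^l/\nu_t^m)p_m$. Then
$$
\bar p_l(\rho_l-\rho_m)=e_{lm}-e_{lm}(1)\,\rho_m . \tag{15}
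$$
Moreover, $e_{lm}$ is given by (13) with $U_{s,t}(j,l)$ replaced by
$$
\Delta_{s,t}^{j,lm}=\frac1{\nu_t^m}\sum_i\nu_s^i\big[U_{s,t}(j,l)U_{s,t}(i,m)-U_{s,t}(j,m)U_{s,t}(i,l)\big]. \tag{16}
$$

**Step 2: Cancelling paths that meet.** Let $\theta,\theta'$ be independent chains started from $j,i$ at time $s$. The bracket in (16) is the average over these chains of
$$
\beta_{s,t}(\theta)\beta_{s,t}(\theta')\big(1_{(\theta_t,\theta_t')=(l,m)}-1_{(\theta_t,\theta_t')=(m,l)}\big).
$$
Swap the two paths after their first meeting. This preserves their joint law and the product $\beta_{s,t}(\theta)\beta_{s,t}(\theta')$, and it changes the sign of the last factor. Only pairs that do not meet therefore contribute.

Let $n_u(j,i;l,m)$ be the probability that the pair goes from $(j,i)$ to $(l,m)$ in time $u=t-s$ without meeting. The inequalities of Minkowski and Hölder give
$$
\|\Delta_{s,t}^{j,lm}\|_2\le\frac C{\pi_m}\sum_i\pi_i\big[n_u(j,i;l,m)+n_u(j,i;m,l)\big].
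$$
Let $Q^*$ be the time reversal of $Q$, with $\pi_mq^*_{ml}=\pi_lq_{lm}$. Define $n^*$ from $Q^*$ in the same way. Then $\pi_j\pi_i\,n_u(j,i;l,m)=\pi_l\pi_m\,n_u^*(l,m;j,i)$.

Let $\eta_u^j\in\{0,1\}^M$ be the voter model started from the indicator of $j$, in which site $m$ copies site $l$ at rate $q_{ml}^*$. By duality [12, Ch. V], $(\eta_u^j(l),\eta_u^j(m))$ has the law of $\eta_0^j$ evaluated at the time-$u$ positions of two coalescing $Q^*$-chains started from $l,m$. The two values differ exactly when the chains have not met and one of them is at $j$. Hence
$$
q_{lm}\|\Delta_{s,t}^{j,lm}\|_2\le\frac C{\pi_j}\,\pi_mq_{ml}^*\;\mathsf P\big(\eta_u^j(l)\ne\eta_u^j(m)\big). \tag{17}
$$

Set $S_u^j=\sum_m\pi_m\eta_u^j(m)$. The expected total variation of this process on $[0,\infty)$ is
$$
\tau_j=\int_0^\infty\sum_{l\ne m}\pi_mq_{ml}^*\,\mathsf P\big(\eta_u^j(l)\ne\eta_u^j(m)\big)\,du .
$$
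By (2), (11) and (15),
$$
D(Q)\le C\int_0^T\sum_{l\ne m}q_{lm}\,\tilde{\mathsf E}\big[|e_{lm}|_*(1+|\rho_m|_*)\big]dt .
$$
Insert the expansion of $e_{lm}$, and apply Hölder's inequality with (14), (17) and Lemma 1. Integrating first over $u=t-s$ gives
$$
D(Q)\le C\sum_j\frac{\tau_j}{\pi_j}\Big(w_j(0)+\int_0^Tw_j(s)\,ds\Big)\le C\max_j\frac{\tau_j}{\pi_j}. \tag{18}
$$

**Step 3: Bounding the variation.** Since $\pi Q^*=0$, the process $S=S^j$ is a piecewise constant martingale in $[0,1]$, with $S_0=\pi_j$. Its expected quadratic variation is at most $\pi_j$, and each jump has size at least $\min_m\pi_m$. Hence $\tau_j\le\pi_j/\min_m\pi_m$.

Next, $S$ takes its values among the subset sums $0=z_0<\dots<z_K=1$ of $\pi$, where $K<2^M$. Fix $k\ge1$ and let $\varphi(z)=\min(z,z_k)$. For a jump from $z$ to $z'$, consider
$$
\varphi(z)+1_{z<z_k}(z'-z)-\varphi(z').
$$
This is nonnegative by concavity, and it is at least $z_k-z_{k-1}$ when $z'<z_k\le z$. By the martingale property, its sum over the jumps has expectation at most $\varphi(S_0)\le\pi_j$.

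Summing over $k$, the expected total length of the downward jumps is at most $K\pi_j$. The upward jumps have the same expected total length. Thus $\tau_j\le2^{M+1}\pi_j$, and (18) gives both bounds.

**Step 4: General $Q$.** Approximate $Q$ by irreducible rate matrices. The laws of the mode paths on $[0,T]$ converge in total variation. By (5) and Lemma 1, each $p_m(t)$ converges in $L^2(\tilde{\mathsf P};\mathbb H^*)$. By (2) and (7), $\mathsf EJ_1(t)$ is the $\tilde{\mathsf P}$-expectation of a nonnegative function of $(Q,p(t))$ that is continuous where all $\bar p_m>0$. Fatou's lemma preserves the bound $C\,2^M$. ∎

### D. Proof of Theorem 1(iii)

The upper bound follows from part (i). For the lower bound, let the rate matrix be $\lambda Q$, and let $\pi$ be the invariant distribution of $Q$. The positive constants $c,C',\gamma$ may depend on the model, on $Q$ and on the test functions, but not on $\lambda$ or $t$. By irreducibility,
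$$
|e^{uQ}(j,m)-\pi_m|+|(e^{uQ}Q)(j,m)|\le C'e^{-\gamma u}.
$$

Let $\rho^0$ be the density of $X_0$. For $\varphi\in C_b^\infty$, write $p_t(\varphi)$ for the row vector with entries $p_j(t)(\varphi)$. By (3),
$$
p_t(\varphi)=p_0(\varphi)e^{\lambda tQ}+\int_0^t\big(p_j(s)(\mathcal L_j\varphi)\,ds+p_j(s)(h^j\varphi)\,dZ_s\big)_j\;e^{\lambda(t-s)Q}. \tag{19}
$$
By Lemma 1, this implies
$$
\|p_m(s)(\varphi)-\pi_m\rho^0(\varphi)\|_2\le C'(\sqrt s+e^{-\gamma\lambda s}). \tag{20}
$$

Fix $t>0$ and multiply (19) on the right by $\sqrt\lambda\,Q$. The initial term and the $ds$-integral tend to zero in $L^2$. In the stochastic integral, use (20) for the functions $h^j\varphi$, together with the Itô isometry. This gives
$$
\limsup_{\lambda\to\infty}\big\|\sqrt\lambda\,(p_t(\varphi)Q)_m-G_m(\varphi)\big\|_2\le C'\sqrt t, \tag{21}
$$
where
$$
G_m(\varphi)=\sqrt\lambda\int_0^t\big(v(\varphi)e^{\lambda(t-s)Q}Q\big)_m\,dZ_s,\qquad v_j(\varphi)=\pi_j\rho^0(h^j\varphi).
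$$
Under $\tilde{\mathsf P}$, the variable $G_m(\varphi)$ is a centered Gaussian. Its variance tends to $\int_0^\infty(v(\varphi)e^{uQ}Q)_m^2\,du$.

Choose $i,j$ with $h^i-h^j$ not constant, and set $f=h^i-h^j-\rho^0(h^i-h^j)$. Then
$$
v_i(f)/\pi_i-v_j(f)/\pi_j=\rho^0(f^2)>0 .
$$
So $v(f)$ is not a multiple of $\pi$, and $v(f)Q\ne0$. Fix $m$ with $(v(f)Q)_m\ne0$. The limiting variance of $G_m(f)$ is then positive and independent of $t$.

Next, $\pi_m\rho_m(f)=p_m(f)-\rho_m(f)(\bar p_m-\pi_m)$. Since $f$ is bounded and $\rho^0(f)=0$, (20) gives $\limsup_\lambda\|\rho_m(f)\|_2\le C'\sqrt t$. By (2),
$$
\lambda^{-1/2}\,\mathsf E|s_m(f)|=\tilde{\mathsf E}\big|\sqrt\lambda\,(p_t(f)Q)_m-\rho_m(f)\sqrt\lambda\,(p_t(1)Q)_m\big| .
$$
Apply (21) with $\varphi=f$ and $\varphi=1$, and use the Cauchy–Schwarz inequality on the second term. As $f$ is Lipschitz, (7) yields
$$
\liminf_{\lambda\to\infty}\lambda^{-1/2}\,\mathsf EJ_1(t)\ge c-C'\sqrt t .
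$$
Fatou's lemma on a sufficiently short time interval completes the proof. ∎

### E. Proof of Theorem 2

Gronwall's inequality applied to (1) and (8) gives
$$
\mathsf E\sup_{t\le T}\big(|X_t|^2+|\xi_t|^2+|V_t|^2+|Y_t|^2\big)\le C,\qquad\mathsf E\sup_{t\le T}R_t^2\le C(1+\chi^2). \tag{22}
$$
For a continuous deterministic function $\alpha$, let
$$
\mathcal E_t=\exp\Big(\mathrm i\int_0^t\alpha\,dZ+\tfrac12\int_0^t\alpha^2ds\Big).
$$
We use a standard device [15]: if $G$ is integrable and $\mathsf E[\mathcal E_tG]=0$ for all $\alpha$, then $\mathsf E[G\mid\mathcal Z_t]=0$, by uniqueness of Fourier transforms. In Steps 1 and 2, $F(x,m)$ is of class $C_b^\infty$ in $x$ and is evaluated at $(X_t,\theta_t)$.

**Step 1: Integration by parts in the state.** We claim that
$$
\mathsf E[\nabla F\mid\mathcal Z_t]=\mathsf E[F\xi_t\mid\mathcal Z_t]. \tag{23}
$$
The solution of the first equation in (8) is
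$$
\xi_t=(\Phi_t')^{-T}\Big(\xi_0+\int_0^t(\Phi_s')^T\big(\nabla\operatorname{div}a\,ds-\nabla h\,dW_s\big)\Big).
$$
Put $e_t=\exp(\mathrm i\int_0^t\alpha h(X_s)ds)$. Averaging over $W$ turns $\mathcal E_t$ into $e_t$. It turns $\mathcal E_t\xi_t$ into $e_t\xi_t^\alpha$, where $\xi^\alpha$ is obtained by replacing $dW_s$ with $\mathrm i\alpha\,ds$.

Fix $\theta$ and $B$, and consider the function $g=[\rho_{\theta_0}(\cdot,0)e_t/\det\Phi_t']\circ\Phi_t^{-1}$, which lies in $W^{1,1}$. Since $\log\det\Phi_t'=\int_0^t\operatorname{div}a\,ds$, we have $\nabla g=-g\,\xi_t^\alpha$. Integrating by parts in $x$ gives $\mathsf E[\mathcal E_t\nabla F]=\mathsf E[\mathcal E_tF\xi_t]$, which proves (23).

**Step 2: Commuting the generator with the sensor.** Let $\mathcal QF(x,m)=\sum_lq_{ml}F(x,l)$ and $\mathcal G=\mathcal L+\mathcal Q$. We claim that
$$
\mathsf E[\mathcal GF\mid\mathcal Z_t]=\mathsf E[\nabla F\cdot V_t+FR_t\mid\mathcal Z_t]. \tag{24}
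$$
Define
$$
\phi_s(x,m)=\mathsf E\Big[F(X_t,\theta_t)\,e^{\mathrm i\int_s^t\alpha h(X_v)dv}\;\Big|\;X_s=x,\ \theta_s=m\Big].
$$
By A1, $\phi$ and each of its $x$-derivatives are bounded. It solves $\mathcal D\phi=0$, where $\mathcal D=\partial_s+\mathcal G+\mathrm i\alpha h$. Applying $\nabla$ and $\mathcal G$ to this equation gives
$$
\mathcal D\nabla\phi=-A^T\nabla\phi-\mathrm i\alpha\phi\nabla h,\qquad
\mathcal D\mathcal G\phi=-\mathrm i\alpha\big(\phi\,\mathcal Lh+\nabla\phi\cdot\Sigma\nabla h\big).
$$
The rates are absent from the second identity because $\mathcal Q$ commutes with multiplication by the common sensor function.

For a process with $dH=H^{(1)}ds+H^{(2)}dW$, the drift of $\mathcal E_s\psi_s(X_s,\theta_s)H_s$ is
$$
\mathcal E_s\big(H\,\mathcal D\psi+\psi(H^{(1)}+\mathrm i\alpha H^{(2)})\big).
$$
The drifts of $\mathcal E\,\mathcal G\phi$, $\mathcal E\,\nabla\phi\cdot V$ and $\mathcal E\phi R$ are therefore $\mathrm i\alpha\mathcal E$ times, respectively,
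$$
-\phi\mathcal Lh-\nabla\phi\cdot\Sigma\nabla h,\qquad-\phi\nabla h\cdot V-\nabla\phi\cdot\Sigma\nabla h,\qquad\phi\nabla h\cdot V-\phi\mathcal Lh .
$$
The first is the sum of the other two. Hence $\mathcal E(\mathcal G\phi-\nabla\phi\cdot V-\phi R)$ is a local martingale, and by (22) it is a martingale.

Its initial mean is zero. Indeed, $\mathsf E[\mathcal L\phi_0]=\mathsf E[\nabla\phi_0\cdot V_0]$ by integration by parts, and $\mathsf E[\mathcal Q\phi_0]=\mathsf E[\phi_0r]$ by the definition of $r$. This proves (24).

**Step 3: Conclusion.** By (23), $\mathsf E[\mathcal LF\mid\mathcal Z_t]=\mathsf E[\nabla F\cdot(a+\frac12\Sigma\xi_t)\mid\mathcal Z_t]$. Subtract this from (24) and take $F(x,l)=f(x)1_{l=m}$:
$$
\sum_lq_{lm}\mu^l\rho_l(f)=\mu^m\,\mathsf E_m[\nabla f(X_t)\cdot Y_t+f(X_t)R_t].
$$
Subtracting $\rho_m(f)$ times the same identity for the function $1$ gives (9).

A 1-Lipschitz $f$ has $\mathrm{Var}_{\rho_m}f\le\mathsf E_m|X_t|^2$. So (7) and (9) imply
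$$
\mathsf EJ_1\le\mathsf E|Y_t|+\big(\mathsf E|X_t|^2\;\mathsf ER_t^2\big)^{1/2},\qquad
J_2\le2\,\mathsf E[|Y_t|^2\mid\mathcal Z_t]+2\kappa_t\,\mathsf E[R_t^2\mid\mathcal Z_t].
$$
The bounds (10) now follow from (22). ∎

### F. Proof of Corollary 1

By (10), it suffices to bound $\kappa_t$ by a function of $Z^*$. Boundedness in probability then follows from Markov's inequality and $\mathsf EZ^*\le C$. Below, $\Gamma$ denotes a quantity that depends only on $d,L,T$ and, increasingly, on $Z^*$.

By (5), $\rho_m$ is a mixture of the densities $\rho^\theta=p_t^\theta/p_t^\theta(1)$. We show that each $\rho^\theta$ has two properties: its Poincaré constant is at most $\Gamma$, and it is at least $1/\Gamma$ on the unit ball.

These properties suffice. Let $\bar f$ be the average of $f$ over the unit ball. The lower bound gives $(\bar f-\rho^\theta(f))^2\le\Gamma\,\mathrm{Var}_{\rho^\theta}f$, and hence
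$$
\rho^\theta\big((f-\bar f)^2\big)\le\Gamma\,\rho^\theta(|\nabla f|^2).
$$
This inequality is linear in $\rho^\theta$, so it passes to mixtures.

**Case (a).** The density $\rho^\theta$ is the Kalman–Bucy posterior $N(\hat x,P)$. With $g=\nabla h$,
$$
\dot P=AP+PA^T+\Sigma-Pgg^TP,\qquad\tfrac{d}{dt}P^{-1}=-P^{-1}A-A^TP^{-1}+gg^T-P^{-1}\Sigma P^{-1}.
$$
The initial values are bounded, by A2. Dropping the last term in each equation and using Gronwall's inequality gives $|P|+|P^{-1}|\le C$, and therefore $|\dot P|\le C$. The process $\hat x-PgZ$ solves a linear ordinary differential equation with bounded coefficients and forcing at most $C(1+Z^*)$. Hence $|\hat x|\le C(1+Z^*)$, and both properties follow.

**Case (b).** We use Clark's pathwise form of the likelihood [15, Ch. 5]:
$$
\log\ell_t=Z_th(X_t)-\int_0^t\big(Z_s\mathcal Lh+\tfrac12h^2\big)ds-\int_0^tZ_s\nabla h\cdot\sigma\,dB_s .
$$
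Fix $Z$. The functions $h$, $\nabla h$ and $\mathcal Lh$ are bounded. By Girsanov's theorem, $\rho^\theta$ lies within a factor $e^{\pm C(1+Z^*)^2}$ of the density of $\tilde X_t$, where
$$
d\tilde X_s=(a^{\theta_s}-Z_s\Sigma^{\theta_s}\nabla h)(\tilde X_s)\,ds+\sigma^{\theta_s}dB_s,\qquad\tilde X_0=X_0 .
$$
Both properties are stable under such a change of density, so it is enough to check them for $\tilde X_t$.

The drift of $\tilde X$ is $\Gamma$-Lipschitz. Thus $\tilde X_t$ is a function of the Gaussian pair $(X_0,B)$ whose Cameron–Martin derivative is bounded by $\Gamma$. The Gaussian Poincaré inequality gives the first property.

With probability at least $\frac12$, we have $\sup_{s\le T}|\int_0^s\sigma\,dB|\le C$. On this event, the map $X_0\mapsto\tilde X_t$ and its inverse are $\Gamma$-Lipschitz, and the image of $0$ has norm at most $\Gamma$. The change of variables formula gives the second property. ∎
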